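\documentclass[preprint,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1.} }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Almost sure mode locking in the convex regime of a map-based neuron model and of the planar border-collision normal form}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The subthreshold oscillations of the Courbage--Nekorkin--Vdovin neuron are governed by a continuous planar map with two affine pieces. We single out an open set of orientation-preserving invertible maps of this kind, the convex regime. In it an unstable focus is surrounded by an attracting convex invariant curve, and the map creates a convex corner at each of the two border crossings. We prove that the rotation number on this curve is rational for Lebesgue almost every parameter of the regime, both in the three-parameter neuron family and in the four-parameter border-collision normal form. For almost every parameter the curve carries exactly one stable cycle and one saddle cycle. No smallness or transversality hypothesis is needed. The regime contains all neuron parameters with $0<m_1<2\sqrt{\eps}\le m_0<1$, and there the curve attracts every nonstationary orbit of the two-piece map.
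\end{abstract}

\maketitle

{\bf When the rest state of a discrete-time oscillator loses stability, it often gives way to a closed invariant curve. The motion on the curve may be periodic or quasiperiodic. In smooth systems both possibilities typically occupy a positive fraction of the parameter space. Piecewise linear models of neurons, power converters and markets also produce invariant curves, and simulations appear to show both kinds of motion. We consider an open class of such models in the plane, defined by a convexity property of the curve, and prove that in this class quasiperiodic motion has probability zero. The class contains an explicit region of parameters of a well-known neuron map. In that region the small oscillations of the membrane potential almost always settle on a single periodic orbit.}

\section{\label{sec:intro}Introduction}

Some neurons, for instance those of the inferior olive, oscillate below their firing threshold \cite{LY}. Map-based models represent this activity by a closed invariant curve \cite{SR,CNV}. In the model of Courbage, Nekorkin and Vdovin \cite{CNV} the curve appears when the fixed point passes a corner of the piecewise linear nonlinearity. These authors described the transition as an analogue of the Neimark--Sacker bifurcation and illustrated it numerically. The later rigorous work on the model that we know of concerns its one-dimensional fast subsystem, see for example \cite{BLS}.

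The transition is a border-collision bifurcation. Invariant curves created in this way have been studied by Zhusubaliyev et al.\ \cite{ZM}, who speak of a route to quasiperiodicity, by Simpson and Meiss \cite{SM08}, and near the center bifurcation by Sushko and Gardini \cite{SG}. The resonance tongues form chains of lenses, whose structure is analyzed in \cite{SM09,S18,S23}. Invariant polygons are known when one piece of the map is singular \cite{SO}, and limit cycles are well understood for the corresponding differential equations \cite{FPRT}. These works do not determine whether the quasiperiodic parameters, which lie between the tongues, have positive measure.

For circle maps the answer depends on smoothness. In a smooth family of diffeomorphisms with nonconstant rotation number, irrational values occur on a set of positive measure \cite{H77}. For maps with breaks, zero measure theorems were obtained by Khanin and Vul \cite{KV} and Khmelev \cite{Khm}. Closest to our problem is the theorem of Ghazouani \cite{Gh} that almost every piecewise affine circle homeomorphism with two breaks is Morse--Smale. Certain one-parameter slices of that family are treated in \cite{EML}.

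Three difficulties separate these results from the planar problem. First, the curve has to be constructed, and in the quasiperiodic case its corners are dense. Second, no parameter of the model acts as a rotation, so the rotation number might be an irrational constant on an open set. Third, the effects of the two border crossings can cancel when they lie on one orbit, and in a fixed family this cannot be dismissed as nongeneric.

We overcome all three in an open region of parameters, without perturbation theory in the proof of mode locking. The curve is obtained from the action of the map on convex sets. A reflection symmetry expresses the phase response of the oscillation through the tangents of the curve, and convexity then supplies a parameter direction in which the rotation number increases. The cancellation is excluded by an arithmetic argument.

Section~\ref{sec:model} presents the model and the results. The curve is constructed in Sec.~\ref{sec:curve}, and quasiperiodic motion on it is studied in Sec.~\ref{sec:qp}. Section~\ref{sec:lock} proves mode locking. An estimate for circle maps is left to the Appendix.

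\section{\label{sec:model}The model near the border collision}

The neuron map of \cite{CNV} is
\begin{equation}\label{eq:cnv}
\bar x=x+F(x)-y-\beta H(x-d),\qquad \bar y=y+\eps(x-J).
\end{equation}
Here $H$ is the Heaviside function, and $F$ is continuous, with slope $-m_0$ for $x\le J_{min}$ and slope $m_1$ on $[J_{min},J_{max}]$. The parameters satisfy $0<m_0<1$, $m_1>0$, $\eps>0$ and $J_{min}<d<J_{max}$.

Let $J_{min}<J<d$. Move the origin to the fixed point $(J,F(J))$ and take $J-J_{min}$ as the unit of length. Below the threshold $d$ the map becomes
\begin{equation}\label{eq:f}
f(x,y)=\bigl(ax-y+M(-1-x)_+,\ \eps x+by\bigr),
\end{equation}
where $t_+=\max(t,0)$ and
\begin{equation}\label{eq:neuron}
a=1+m_1,\qquad M=m_0+m_1,\qquad b=1 .
\end{equation}
We allow all four parameters $\lambda=(a,M,\eps,b)$ to vary. The \emph{border} is the line $x=-1$. To its right and left, $f$ equals $f_R(z)=A_Rz$ and $f_L(z)=A_Lz-Me_1$, where $e_1=(1,0)$ and
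\[
A_R=\begin{pmatrix}a&-1\\ \eps&b\end{pmatrix},\qquad
A_L=\begin{pmatrix}a-M&-1\\ \eps&b\end{pmatrix}.
\]
The determinants are $\delta_R=ab+\eps$ and $\delta_L=\delta_R-Mb$. The two traces and two determinants are the usual parameters of the border-collision normal form \cite{SM08}. Wherever the traces differ, $\lambda$ is a smooth system of coordinates on that parameter space. We work in the region
\begin{equation}\label{eq:P}
0<\delta_L<\delta_R,\qquad \delta_R>1,\qquad (a-b)^2<4\eps .
\end{equation}
Thus $Mb>0$, and the origin $O$ is an unstable focus. Put $v=\eps x+by$. Then $(\bar x,\bar y)=f(x,y)$ is given by
\begin{equation}\label{eq:chi}
b\bar x+\bar y=\chi(x):=\delta_Rx+(\delta_R-\delta_L)(-1-x)_+,\qquad \bar y=v .
\end{equation}
The function $\chi$ is convex and increasing, and $f$ is an orientation-preserving homeomorphism of the plane.

Call a compact set \emph{regular} if $v$ attains its maximum and minimum on it only at points with $x>-1$. The \emph{convex regime} $\Omega$ is the set of parameters in (\ref{eq:P}) for which there is a regular compact convex set $K$ with $f(K)=K$ and $O\in\operatorname{int}K$. We write $\Gamma=\partial K$. Regularity says that the highest and lowest points of $\Gamma$ are images of points to the right of the border.

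\begin{theorem}\label{th:curve}
The set $\Omega$ is open. For $\lambda\in\Omega$, the set $K$ is the closure of the unstable set of $O$, and $\Gamma$ attracts every point other than $O$ in a neighborhood of $K$. The following parameters belong to $\Omega$.
\begin{enumerate}
\item[(i)] The parameters (\ref{eq:neuron}) with $0<m_1<2\sqrt\eps\le m_0<1$.
\item[(ii)] The parameters (\ref{eq:neuron}) with $(m_0,m_1,\eps)=(h\mu_0,h\mu_1,h^2)$, where $0<\mu_1<\mu_0<2$ and $0<h<h_0(\mu_0,\mu_1)$.
\item[(iii)] All parameters with $\delta_R>1$ sufficiently near a point at which $0<\delta_L<1$ and $A_R$ has eigenvalues $e^{\pm2\pi i\alpha_0}$ with $\alpha_0$ irrational.
\end{enumerate}
In cases (i) and (ii), $\Gamma$ attracts every point of $\R^2\setminus\{O\}$.
\end{theorem}

Our main result is the following.

\begin{theorem}\label{th:lock}
Fix $b\neq0$. For Lebesgue almost every $(a,M,\eps)$ such that $\lambda\in\Omega$, the rotation number of $f|_\Gamma$ is rational and $\Gamma$ contains exactly two periodic orbits, a stable node and a saddle. For these parameters, almost every point attracted to $\Gamma$ tends to the stable orbit.
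\end{theorem}

By Fubini's theorem the same holds for almost every $\lambda\in\Omega$. For the neuron we take $b=1$. If $(m_0,m_1,\eps)$ lies in the convex regime and $J-J_{min}>0$ is small, then (\ref{eq:cnv}) has the attracting curve $(J,F(J))+(J-J_{min})\Gamma$ below the threshold. For almost every such triple the oscillation is mode-locked, with a period independent of $J$. The values $m_0=0.4$, $m_1=0.3$, $\eps=0.025$ used in \cite{CNV} to illustrate subthreshold oscillations fall under case (i).

Below, $c$ and $C$ are positive constants that may change from line to line, $\asymp$ means equality up to such factors, and $\wedge$ is the determinant of two vectors.

\section{\label{sec:curve}Invariant convex region and closed invariant curve}

\subsection{Images of convex sets}

For $z\in\Gamma$, let $\cT(z)$ be the set of nonzero vectors $\tau$ such that $K$ lies to the left of the oriented line $z+\R\tau$. We call these vectors \emph{tangents}. They fill the angle between the two one-sided tangents at $z$. Since $O$ is an interior point, $z\wedge\tau\asymp|\tau|$, and the opening of this angle is bounded away from $\pi$. Let $\cA(z)$ be $\{A_L\}$ to the left of the border, $\{A_R\}$ to the right, and the segment $[A_L,A_R]$ on the border.

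\begin{lemma}\label{lem:convex}
If $B$ is a regular compact convex set, then $f(B)$ is convex and
\begin{equation}\label{eq:incl}
f(B)\subset A_RB\cap\bigl(f_L(B)+\R_+Me_1\bigr).
\end{equation}
For $\lambda\in\Omega$ the following also hold.
\begin{enumerate}
\item[(a)] If $z\in\Gamma$ and $x(z)\le-1$, then at $f(z)$ the vector $Me_1$ points into $\operatorname{int}K$.
\item[(b)] $\cT(f(z))=\{A\tau:A\in\cA(z),\ \tau\in\cT(z)\}$ for every $z\in\Gamma$.
\item[(c)] $\Gamma$ meets the border in exactly two points, the \emph{crossing points}. No tangent at these points is vertical, and their images are corners of $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{pf}
In the coordinates $(x,v)$ write $B=\{l(v)\le x\le r(v),\ v_-\le v\le v_+\}$, with $l$ convex and $r$ concave. Regularity gives $r(v_\pm)>-1$, so $r>-1$ everywhere. By (\ref{eq:chi}),
\[
f(B)=\{\chi(l(y))\le bx+y\le\delta_Rr(y),\ v_-\le y\le v_+\}.
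\]
This set is convex because $\chi\circ l$ is convex. The function $\chi$ is the maximum of the two affine functions that correspond to $f_L$ and $f_R$, and $bx+y$ increases in the direction $Me_1$. This gives (\ref{eq:incl}).

Now let $B=K$. A point $z$ as in (a) is the end $x=l(v)$ of a section with $v_-<v<v_+$. Its image is the end at which $bx+y$ is least in a horizontal section through $\operatorname{int}K$. This proves (a).

Since $A_RK\neq K$, the interior of $K$ meets both sides of the border. Hence there are two crossing points, and at each of them the one-sided derivatives $l'_\pm$ are nonzero and have the same sign. The tangents there have slopes $dx/dv\in[l'_-,l'_+]$. The matrices of $\cA(z)$ preserve orientation and, in the coordinates (\ref{eq:chi}), multiply the slope by the numbers of $[\delta_L,\delta_R]$. The products fill exactly the nondegenerate interval between the one-sided derivatives of $\chi\circ l$. This proves (c), and (b) at the crossing points. Elsewhere $f$ is locally affine and (b) is clear.
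\end{pf}

\subsection{Attraction and persistence}

Let $\lambda\in\Omega$, and let $N$ be the gauge of $K$, so that $N(sz)=s$ for $z\in\Gamma$ and $s\ge0$.

\begin{lemma}\label{lem:attr}
The interior of $K$ is the unstable set of $O$, and all its points except $O$ are attracted to $\Gamma$. There are $\eta,c>0$ and $n_0$ such that, on the annulus $|N-1|\le\eta$,
\begin{equation}\label{eq:contr}
|N\circ f-1|\le|N-1|,\qquad |N\circ f^{n_0}-1|\le(1-c)|N-1| .
\end{equation}
\end{lemma}

\begin{pf}
For $z=(x,y)\in\Gamma$ and $s>0$ we have
\[
f(sz)=sf(z)+rMe_1,\qquad r=(-1-sx)_+-(-s-sx)_+ .
\]
The number $r$ lies between $0$ and $s-1$. It vanishes if $x\ge-1$ and $sx\ge-1$. It equals $s-1$ if $x\le-1$ and $sx\le-1$.

By Lemma~\ref{lem:convex}(a) and compactness, $N$ decreases at a rate at least $c$ in the direction $Me_1$ on a neighborhood of $f(\Gamma\cap\{x\le-1\})$. Therefore $N(f(sz))\le s-cr$ for $1\le s\le1+\eta$, if $\eta$ is small. By convexity of $N$ we also get $N(f(sz))\ge s+c|r|$ for all $s\le1$. Since $f$ preserves $K$ and its complement,
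\begin{equation}\label{eq:gauge}
|N(f(sz))-1|\le|s-1|-c|r|,\qquad 0<s\le1+\eta .
\end{equation}

Because $O$ is an unstable focus, every other forward orbit visits $\{x<-1\}$ infinitely often. Inside $K$, each visit multiplies $1-N$ by at most $1-c$. So forward orbits in $\operatorname{int}K\setminus\{O\}$ tend to $\Gamma$. Backward orbits in $\operatorname{int}K$ can make only finitely many visits, so they tend to $O$. By compactness, orbits starting on or near $\Gamma$ enter $\{x<-1\}$, by a fixed margin, within a fixed time $n_0$. After decreasing $\eta$, (\ref{eq:gauge}) gives (\ref{eq:contr}).
\end{pf}

\begin{lemma}\label{lem:open}
The set $\Omega$ is open. The curve $\Gamma$, viewed as a graph in polar coordinates with the uniform norm, is a locally Lipschitz function of $\lambda$.
\end{lemma}

\begin{pf}
Take $\eta$ so small that all convex sets between $(1-\eta)K$ and $(1+\eta)K$ are regular for all $\lambda'$ near $\lambda$. By (\ref{eq:contr}), if $\lambda'$ is close enough to $\lambda$, then $f_{\lambda'}^{n_0}$ maps $\{|N-1|\le\eta/2\}$ into its interior, and the intermediate images stay in $\{|N-1|<\eta\}$.

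Put $B=(1-\eta/2)K$. All the sets $f_{\lambda'}^j(B)$, $j\geq 0$, lie between $(1-\eta)K$ and $(1+\eta)K$. They are convex, by Lemma~\ref{lem:convex} and induction, and $f_{\lambda'}^{n_0}(B)\supset B$. The compact set $B$ lies in the unstable set of $O$ for $\lambda$, hence also for $\lambda'$ near $\lambda$. So the unstable set for $\lambda'$ is the increasing union of the sets $f_{\lambda'}^{jn_0}(B)$. Its closure is convex, regular and invariant. Thus $\lambda'\in\Omega$.

As $\eta$ can be arbitrarily small, $K$ depends continuously on the parameter. Subgradients of convex functions are upper semicontinuous under locally uniform convergence, so the constants in (\ref{eq:contr}) are locally uniform. For nearby $\lambda',\lambda''$ let $\Delta$ be the maximum of $|N_{\lambda'}-1|$ on $\Gamma_{\lambda''}$. Invariance of $\Gamma_{\lambda''}$ gives $\Delta\le(1-c)\Delta+C|\lambda'-\lambda''|$, which is the Lipschitz bound.
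\end{pf}

\subsection{Proof of Theorem \ref{th:curve}}

It remains to treat (i)--(iii). We begin with a criterion for $b=1$. Suppose that $f$ is dissipative, that is, all forward orbits eventually stay in one disc. Then the points with bounded backward orbit form a compact invariant set $X$ that attracts all orbits \cite{Hale}, and $O\in\operatorname{int}X$. Suppose also that
\begin{equation}\label{eq:nojump}
z\in X,\quad x(z)\le-1\qquad\Longrightarrow\qquad x(f(z))<0 .
\end{equation}
We claim that $\lambda\in\Omega$ and $K=X$. Together with Lemma~\ref{lem:attr} this gives global attraction to $\Gamma$.

Since $y\circ f=v$, the functions $v$ and $y$ have the same maximum on $X$. At a maximum point $z$ of $v$ we thus have $\eps x(z)=v(z)-y(z)\ge0$. At a minimum point we have $\eps x(f(z))=v(f(z))-v(z)\ge0$, so $x(z)>-1$ by (\ref{eq:nojump}). Hence $X$ is regular, and so is its convex hull $B$. The set $f(B)$ is convex and contains $X$, so $f^{-1}(B)\subset B$. Therefore $B=X$, which proves the claim.

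\emph{Case (i).} Let $k\in(0,m_0)$ be a root of $k^2-m_0k+\eps=0$. Put $\xi=y+kx+M$ and $\nu=1-m_0+k$. Then
\begin{equation}\label{eq:xi}
\bar x=\nu x-\xi+M(x+1)_+,\qquad \bar\xi=(1-k)\xi+kM(x+1)_+,
\end{equation}
with $\nu$ and $1-k$ in $(0,1)$. Consider the homogeneous map obtained on replacing $(x+1)_+$ by $x_+$. None of its orbits stays in $\{x>0\}$, and an orbit leaving that half-plane enters the invariant quadrant $\{x\le0,\ \xi\ge0\}$. So every orbit eventually stays in $\{x\le0\}$ and tends to zero. By compactness and homogeneity, every vector shrinks by a factor $4$ within a bounded time. The map (\ref{eq:xi}) is Lipschitz and differs from the homogeneous one by a bounded amount. It therefore halves every sufficiently large vector within a bounded time, and is dissipative. The second equation in (\ref{eq:xi}) gives $\min_X\xi\ge(1-k)\min_X\xi$, so $\xi\ge0$ on $X$. The first equation now gives (\ref{eq:nojump}).

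\emph{Case (ii).} In the variables $x$ and $Y=y/h$, the map is the Euler scheme with step $h$ for
\[
\dot x=\mu_1x+(\mu_0+\mu_1)(-1-x)_+-Y,\qquad \dot Y=x .
\]
For the homogeneous system, with $(-x)_+$ in place of $(-1-x)_+$, a full turn multiplies vectors by
\[
\exp\Bigl(\pi\mu_1/\sqrt{4-\mu_1^2}-\pi\mu_0/\sqrt{4-\mu_0^2}\Bigr)<1 .
\]
Choose a time $T$ in which the homogeneous flow shrinks all vectors by a factor $4$. By Gronwall's inequality, for small $h$ we have $|f^j(z)|\le C(|z|+1)$ for $j\le\lceil T/h\rceil$, and $|f^{\lceil T/h\rceil}(z)|\le|z|/2+C$, in these variables. So $f$ is dissipative and $X$ is bounded uniformly in $h$. Then $\bar x-x=O(h)$ on $X$, and (\ref{eq:nojump}) holds.

\emph{Case (iii).} Use the Euclidean norm in which $A_R$ is $\sqrt{\delta_R}$ times a rotation and the unit disc $D$ touches the border. Since $b\ne0$, there is $\eta>0$ such that all convex sets between $D$ and $(1+\eta)D$ are regular. Here $o(1)$ refers to convergence of $\lambda$ to the given point.

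Let $B\supset D$ be compact and convex, with $B\subset A_RB$ and $B\subset f_L(B)+\R_+Me_1$. Let $R$ be the largest norm of its points. The first inclusion and the irrationality of $\alpha_0$ give $B\supset(1-o(1))RD$. The linear function $bx+y$ has norm $\sqrt{\delta_R}$. Comparing its minima on the two sides of the second inclusion, we get
\[
(1-o(1))R\le\delta_LR+\delta_R-\delta_L .
\]
Thus $R\le1+o(1)$, and $B$ is regular. The sets $f^j(D)$ increase with $j$. By (\ref{eq:incl}) and induction, each is such a set $B$. The closure of their union is the required set $K$. \hfill$\Box$

\section{\label{sec:qp}Quasiperiodic dynamics on the invariant curve}

\subsection{Tangent vectors}

Parametrize $\Gamma$ by the polar angle $\varphi\in\R/\Z$, and let $g$ be a lift of $f|_\Gamma$. If $\tau$ is a one-sided tangent at $z$ and $A$ is the matrix of $f$ on that side, the corresponding derivative is
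\begin{equation}\label{eq:gprime}
g'=\frac{f(z)\wedge A\tau}{|f(z)|^2}\cdot\frac{|z|^2}{z\wedge\tau}.
\end{equation}
The tangent of a convex curve turns monotonically. Hence $g$ is bi-Lipschitz and $\log g'$ has bounded variation $V$, locally uniformly in $\lambda$. By Lemma~\ref{lem:open}, $g$ is a locally Lipschitz function of $\lambda$ in the uniform norm. In particular, the rotation number is continuous on $\Omega$.

On the respective sides of the border, $A_Rz=f(z)$ and $A_Lz=f(z)+Me_1$. Lemma~\ref{lem:convex}(a) therefore gives
\begin{equation}\label{eq:kappa}
\det A=\kappa\,\frac{f(z)\wedge A\tau}{z\wedge\tau},\qquad
\kappa=1\ \text{ if }A=A_R,\qquad 0<\kappa\le1-c\ \text{ if }A=A_L .
\end{equation}

For the rest of this section fix $\lambda_0\in\Omega$ with irrational rotation number $\alpha$. The theorem and inequality of Denjoy hold for bi-Lipschitz maps with $\log g'$ of bounded variation \cite[Ch.~VI]{H79}. They state that $g$ is conjugate to the rotation, and that $|\log(g^q)'|\le V$ for every convergent $p/q$ of $\alpha$. So there are a parametrization $z(\theta)$ of $\Gamma$, $\theta\in\R/\Z$, and a number $\gamma\in(0,1)$ such that
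\[
f(z(\theta))=z(\theta+\alpha),\qquad x(z(\theta))\le-1\iff\theta\in[-\gamma/2,\gamma/2].
\]
We write $\cT(\theta)$ and $\cA(\theta)$ for the sets at $z(\theta)$. We say that there is a \emph{connection} if the two crossing points lie on one orbit, that is, if $\gamma\in\Z\alpha+\Z$.

A \emph{tangent chain} is a sequence $\tau_{j+1}=A_j\tau_j$ with $\tau_0\in\cT(\theta)$ and $A_j\in\cA(\theta+j\alpha)$. By Lemma~\ref{lem:convex}(b), $\tau_j\in\cT(\theta+j\alpha)$.

\begin{lemma}\label{lem:chain}
Uniformly over tangent chains, $|\tau_q|\asymp|\tau_0|$ for the denominators $q$ of the convergents, and $\log(|\tau_n|/|\tau_0|)=o(n)$. Moreover
\begin{equation}\label{eq:neg}
\gamma\log\delta_L+(1-\gamma)\log\delta_R<0,
\end{equation}
and $\Gamma$ contains no segment.
\end{lemma}

\begin{pf}
An orbit meets the border at most twice, and those steps change lengths by bounded factors. On each remaining stretch, write the initial vector as a nonnegative combination of the two one-sided tangents. The length of such a combination is comparable to the sum of the lengths of its terms. By (\ref{eq:gprime}) the terms grow like the left and right derivatives of the iterate of $g$. These derivatives differ by a factor at most $e^V$, since the points of an orbit are distinct. Thus $|\tau_n|/|\tau_0|\asymp(g^n)'$. Denjoy's inequality gives the first assertion. It also gives $|\log(g^n)'|\le Vn/q+Cq$ for every denominator $q$, which proves the second.

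Multiplying (\ref{eq:kappa}) along an orbit and using equidistribution, we obtain (\ref{eq:neg}). Finally, by Lemma~\ref{lem:convex}(b,c) the forward images of a crossing point are corners, and they are dense in $\Gamma$.
\end{pf}

\subsection{A reflection symmetry}

Every matrix of the segment $[A_L,A_R]$ is self-adjoint for the nondegenerate form
\[
\langle\sigma,\tau\rangle=\pm(\sigma_y\tau_y-\eps\,\sigma_x\tau_x).
\]
In addition, $\cA(-\theta)=\cA(\theta)$. A corresponding symmetry of periodic itineraries appears in \cite{SM09}. Together, these two facts turn tangents along the reflected orbit into solutions of the adjoint variational equation.

\begin{lemma}\label{lem:pair}
For a suitable choice of the sign of the form,
\[
\langle\sigma,\tau\rangle\ge c|\sigma||\tau|\qquad\text{for all }\theta,\quad \tau\in\cT(\theta),\quad \sigma\in\cT(\alpha-\theta).
\]
\end{lemma}

\begin{pf}
Put $\theta_j=\theta+j\alpha$, $\sigma_0=\sigma$ and $\tau_0=\tau$. By Lemma~\ref{lem:convex}(b) we can choose successively $\sigma_{j+1}\in\cT(-\theta_j)$ and $A_j\in\cA(-\theta_j)=\cA(\theta_j)$ with $A_j\sigma_{j+1}=\sigma_j$. Put $\tau_{j+1}=A_j\tau_j$. For every vector $\zeta$,
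\begin{equation}\label{eq:adj}
\langle\sigma_{j+1},A_j\zeta\rangle=\langle\sigma_j,\zeta\rangle .
\end{equation}
In particular, $\langle\sigma_j,\tau_j\rangle$ does not depend on $j$.

Suppose that it is zero. Then $\langle\sigma_j,\zeta\rangle=c_j\,\tau_j\wedge\zeta$ with $|c_j|\asymp|\sigma_j|/|\tau_j|$, and (\ref{eq:adj}) gives $c_{j+1}\det A_j=c_j$. By (\ref{eq:neg}), $|c_j|$ grows exponentially. But $\tau_0,\dots,\tau_j$ and $\sigma_j,\dots,\sigma_0$ are tangent chains, so this contradicts Lemma~\ref{lem:chain}.

The triples $(\theta,\tau,\sigma)$ with unit vectors form a compact set with nonempty connected fibres over the circle. This set is connected, so the form has one sign on it and is bounded away from zero.
\end{pf}

\subsection{A direction in which the rotation number increases}

Let $z(\theta^-)$ and $z(\theta^+)$ be the leftmost and rightmost points of $\Gamma$. The $x$-component of a tangent has strict and opposite signs on the two open arcs between them. Let $\ell=\ell_0+\ell_1x+\ell_2y$ be a nonzero affine function vanishing at the reflected points $z(-\theta^-)$ and $z(-\theta^+)$. By strict convexity, $\ell$ has strict and opposite signs on the two arcs between those points. Since $\langle\sigma,e_1\rangle=\mp\eps\sigma_x$, we can choose the sign of $\ell$ so that
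\begin{equation}\label{eq:sign}
\langle\sigma,e_1\rangle\,\ell(z(\theta))\ge0\qquad\text{for all }\theta\text{ and }\sigma\in\cT(-\theta).
\end{equation}
For $\theta$ in some open arc $U$, the left side is at least $c|\sigma|$.

For $\lambda$ near $\lambda_0$ and small $t$, define
\[
f_{\lambda,t}(x,y)=f_\lambda(x,y)+\bigl(t\ell_0+t\ell_1x+(1-e^{-t\ell_2})y\bigr)e_1 .
\]
This deformation stays in our family, up to a change of coordinates. Indeed, replace $y$ by $e^{-t\ell_2}y$, move the origin to the continuation of $O$, and dilate so that the border is again $x=-1$. This affine change is smooth in $(\lambda,t)$, is the identity at $t=0$, and turns $f_{\lambda,t}$ into the map (\ref{eq:f}) with parameter
\begin{equation}\label{eq:line}
\lambda(t)=(a+t\ell_1,\ M,\ \eps e^{-t\ell_2},\ b).
\end{equation}
For fixed $b$, the curves (\ref{eq:line}) are parallel lines in the coordinates $(a,M,\log\eps)$. Let $g_t$ be the lift of $f_{\lambda,t}$ on its invariant curve, in the polar angle, chosen continuously in $(\lambda,t)$. The bounds stated after (\ref{eq:gprime}) hold for $g_t$ as well.

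\begin{lemma}\label{lem:mono}
There is $n$ such that $g_t^n-g_s^n\ge t-s$ for all $\lambda$ near $\lambda_0$ and all small $s<t$.
\end{lemma}

\begin{pf}
Fix a large $n$. Suppose that the inequality fails at some angle, along a sequence with $\lambda\to\lambda_0$ and $s,t\to0$. Let $z_j$ and $z_j'$ be the orbits for $s$ and $t$ that start at this angle on the respective curves. Pass to a subsequence so that, for $0\le j\le n$,
\[
z_j\to z(\theta_j),\quad \theta_j=\theta_0+j\alpha,\qquad \frac{z_j'-z_j}{t-s}\to\zeta_j .
\]
Taking difference quotients in (\ref{eq:f}), we find matrices $A_j\in\cA(\theta_j)$ with
\[
\zeta_{j+1}=A_j\zeta_j+\ell(z(\theta_j))\,e_1 .
\]

All constants below are independent of $n$. By Lemma~\ref{lem:open}, $|\zeta_0|\le C$. Let $\tilde z$ be the point of the $s$-curve on the ray through $z_n'$. Then $|z_n'-\tilde z|\le C(t-s)$. By assumption, either $\tilde z$ is ahead of $z_n$ by an angle less than $t-s$, or it is behind $z_n$. Limits of directions of short chords of converging convex curves are tangents. Hence $|\zeta_n+\tau|\le C$ for some $\tau\in\cT(\theta_n)\cup\{0\}$.

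Choose $\sigma_n\in\cT(\alpha-\theta_n)$ and put $\sigma_j=A_j\sigma_{j+1}$. Then $\sigma_{j+1}\in\cT(-\theta_j)$. By (\ref{eq:sign}), (\ref{eq:adj}) and Lemma~\ref{lem:pair},
\[
c\sum_{j<n,\ \theta_j\in U}|\sigma_{j+1}|\le\langle\sigma_n,\zeta_n\rangle-\langle\sigma_0,\zeta_0\rangle\le C(|\sigma_0|+|\sigma_n|).
\]
The visits to $U$ have bounded gaps, and $|\sigma_j|\asymp|\sigma_{j+1}|$. Thus $\sum_{j=0}^n|\sigma_j|\le C(|\sigma_0|+|\sigma_n|)$. However, Lemma~\ref{lem:chain} gives $|\sigma_q|\asymp|\sigma_0|$ and $|\sigma_{n-q}|\asymp|\sigma_n|$ for every denominator $q<n$ of a convergent. The number of these denominators tends to infinity with $n$, which is a contradiction.
\end{pf}

\subsection{The Lyapunov exponent and the time spent to the left of the border}

For numbers $\alpha',\gamma',\theta$, define a two-sided sequence $\omega(\alpha',\gamma',\theta)$ as follows. Its $j$th letter is $L$ if $\theta+j\alpha'\in[-\gamma/2,-\gamma/2+\gamma')$ modulo $1$, and is $R$ otherwise. Let $\Sigma_0$ be the closure of the set of sequences $\omega(\alpha,\gamma,\theta)$.

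By Lemma~\ref{lem:chain}, products of the matrices $A_{\omega_j}/\sqrt{\delta_{\omega_j}}$ grow exponentially in norm, uniformly on $\Sigma_0$. For cocycles in $SL(2,\R)$ such growth is equivalent to uniform hyperbolicity. Uniform hyperbolicity is characterized by invariant cones and is therefore robust \cite{Yo,ABY}. Consequently there is $n_1$ with the following property. Let $\Sigma$ consist of the sequences all of whose blocks of length $n_1$ occur in $\Sigma_0$. For $\lambda$ near $\lambda_0$, the matrices $A_{\omega_j}$ have an invariant splitting $E^c\oplus E^s$ over $\Sigma$, in which $E^c$ dominates $E^s$ and the angle is bounded below. By contraction of the cones, $E^c(\omega)$ depends only on the letters with negative index and is Lipschitz in $\lambda$. It changes by $O(\vartheta^j)$, with $\vartheta<1$, if only letters with index at most $-j$ are changed.

Assume that $\lambda_0$ has no connection. The points $\pm\gamma/2+j\alpha$, $|j|\le n_1$, are then distinct, so their cyclic order is stable. Hence $\omega(\alpha',\gamma',\theta)\in\Sigma$ for all $\theta$ and all $(\alpha',\gamma')$ near $(\alpha,\gamma)$. Let $\psi_\lambda(\omega)$ be the logarithm of the norm of $A_{\omega_0}$ on $E^c(\omega)$, and put
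\[
\cL(\lambda,\alpha',\gamma')=\int_0^1\psi_\lambda\bigl(\omega(\alpha',\gamma',\theta)\bigr)\,d\theta .
\]

\begin{lemma}\label{lem:lyap}
If $\lambda_0$ has no connection, then $\cL$ is Lipschitz near $(\lambda_0,\alpha,\gamma)$. At that point $\cL=0$, and $\partial\cL/\partial\gamma'$ exists and is nonzero.
\end{lemma}

\begin{pf}
Change $(\alpha',\gamma')$ by $(\Delta\alpha,\Delta\gamma)$. The letter with index $-j$ changes for a set of $\theta$ of measure at most $2j|\Delta\alpha|+|\Delta\gamma|$. Multiplying by $C\vartheta^j$ and summing over $j\ge0$ gives the Lipschitz bound.

By (\ref{eq:neg}) and domination, vectors outside $E^c$ grow exponentially under backward iteration. Tangents do not, by Lemma~\ref{lem:chain}. So at a point whose preimages avoid the border, the tangent is unique up to scale and spans $E^c$. Lemma~\ref{lem:chain} now gives $\cL(\lambda_0,\alpha,\gamma)=0$.

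The crossing point $z(\gamma/2)$ has two itineraries, which differ only at index $0$. Let $\omega^{L,j}$ and $\omega^{R,j}$ be their $j$th shifts. Let $\tau$ be the unit tangent at this point, and let $B_j$ be the derivative of $f^j$ at its image.

Replace $\gamma$ by $\gamma'=\gamma+h$. Letters change exactly at the visits to an arc $I_h$ of length $|h|$ adjacent to $\gamma/2$. Partition the circle according to the least $j\ge0$ with $\theta-j\alpha\in I_h$. The $j$th set has measure at most $|h|$, and on it the integrand changes by $O(\vartheta^j)$. For fixed $j$ and small $h$, this set is $I_h+j\alpha$. As $h\to0$, the change on it, multiplied by the sign of $h$, tends uniformly to $\psi(\omega^{L,j})-\psi(\omega^{R,j})$. By dominated convergence,
\[
\frac{\partial\cL}{\partial\gamma'}=\sum_{j\ge0}\bigl[\psi(\omega^{L,j})-\psi(\omega^{R,j})\bigr]
=\lim_{j\to\infty}\log\frac{|B_jA_L\tau|}{|B_jA_R\tau|}.
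\]
The two vectors in this quotient are tangents at the same point, and the lines they span are $O(\vartheta^j)$ apart. Tangents at one point cannot be nearly opposite, so the angle between the vectors tends to zero. By Lemma~\ref{lem:pair}, the ratio of their lengths is asymptotic to the ratio of their pairings with a tangent at the corresponding reflected point. Transporting the pairings back by (\ref{eq:adj}), we obtain
\[
\frac{\partial\cL}{\partial\gamma'}=\log\frac{\langle\sigma,A_L\tau\rangle}{\langle\sigma,A_R\tau\rangle},\qquad \sigma\in\cT(-\gamma/2).
\]
The numerator and denominator differ by $\pm M\eps\,\sigma_x\tau_x$. Both $\sigma$ and $\tau$ are tangents at crossing points, so this is nonzero by Lemma~\ref{lem:convex}(c).
\end{pf}

\section{\label{sec:lock}Resonance tongues and periodic oscillations}

\subsection{Narrow tongues force a connection}

The next lemma is proved in the Appendix. The positivity of the derivative in it follows the method used for smooth families by Matsumoto \cite{Ma}; see also Tsujii \cite{Ts}.

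\begin{lemma}\label{lem:circle}
Let $g_t$, with $t$ in an open interval, be lifts of uniformly bi-Lipschitz circle homeomorphisms. Assume that $\operatorname{Var}\log g_t'\le V$, that $|g_t-g_s|\le C|t-s|$, and that $g_t^n-g_s^n\ge t-s$ for a fixed $n$ and all $s<t$. Suppose that the rotation number $\rho(t)$ has a finite derivative at $t_0$ and that $\alpha=\rho(t_0)$ is irrational.

Then $\rho'(t_0)>0$. For each convergent $p/q$ of $\alpha$ with $q$ large, there are a parameter $s$ with $\rho(s)=p/q$ and an interval $I$ between neighboring points of a periodic orbit of $g_s$ such that
\[
|s-t_0|=O(|\alpha-p/q|),\qquad
\sup_{\varphi\in I}|g_s^q(\varphi)-\varphi-p|=o(q|q\alpha-p|)\,|I| .
\]
\end{lemma}

For a finite word $w$ in the letters $L,R$, let $f_w$ be the corresponding composition of affine branches and $A_w$ its linear part.

\begin{lemma}\label{lem:conn}
Consider a segment (\ref{eq:line}) on which Lemma~\ref{lem:mono} holds. If the rotation number is irrational at $t_0$ and has a finite derivative there, then $\lambda(t_0)$ has a connection.
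\end{lemma}

\begin{pf}
Suppose not, and let $\alpha,\gamma,\Sigma,\cL$ refer to $\lambda(t_0)$. Take $p/q$, $s$ and $I$ from Lemma~\ref{lem:circle}. The first $q$ iterates of $I$ have disjoint interiors. Hence the preimages of the two crossing points cut $I$ into at most three intervals, on each of which the itinerary of length $q$ is constant. Let $w$ be the itinerary of the longest one. Let $e$ be its chord, in the coordinates of $f_{\lambda(s)}$. Then $|e|\asymp|I|$, and so
\begin{equation}\label{eq:chord}
|A_we-e|=o(q|q\alpha-p|)\,|e| .
\end{equation}

The iterates of $I$ are ordered like an orbit of the rotation by $p/q$, and those with the letter $L$ are consecutive. Let $l$ be their number. The sequences $\omega(p/q,l/q,\theta)$ are then the shifts of the periodic sequence with period $w$. As $q\to\infty$, the empirical measures of orbit segments with itinerary $w$ converge to the unique invariant measure on $\Gamma_{\lambda(t_0)}$. That measure has no atoms, so $l/q\to\gamma$. Thus the periodic sequence belongs to $\Sigma$ for large $q$.

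The eigenvalues $\mu_c,\mu_s$ of $A_w$ on $E^c,E^s$ satisfy
\[
\log|\mu_c|=q\,\cL(\lambda(s),p/q,l/q),\qquad \mu_s^2\le\det A_w\to0,
\]
where we used (\ref{eq:neg}). The angle between the eigenvectors is bounded below, so (\ref{eq:chord}) gives $\mu_c-1=o(q|q\alpha-p|)$. By Lemma~\ref{lem:lyap},
\[
|\gamma-l/q|\le C|\cL(\lambda(t_0),\alpha,l/q)|\le o(|q\alpha-p|)+O(|\alpha-p/q|).
\]
Numbering the convergents by $i$, we have found integers $l_i$ with
\[
q_i\gamma-l_i=o(q_i|q_i\alpha-p_i|).
\]

Such an estimate implies $\gamma\in\Z\alpha+\Z$, by a result of Kraaikamp and Liardet \cite{KL}. Here is the short argument. Write $q_{i+1}=mq_i+q_{i-1}$. Since $mq_i|q_i\alpha-p_i|<1$, the integer $l_{i+1}-ml_i-l_{i-1}$ tends to zero. So $l_i$ eventually obeys the same recurrence as $p_i$ and $q_i$. As $p_iq_{i+1}-p_{i+1}q_i=\pm1$, there are integers $k,k'$ with $l_i=kp_i+k'q_i$ for all large $i$. Hence $\gamma=k\alpha+k'$, a contradiction.
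\end{pf}

\subsection{Connections are exceptional}

Let $W$ be the set of irrational numbers with $\limsup q_{i+1}/(q_i\log q_i)=\infty$. It has full measure. Indeed, by Khinchin's theorem \cite{Khi}, almost every $\alpha$ satisfies $|\alpha-p/q|<1/(q^2\log q\log\log q)$ infinitely often. For $\alpha\in W$ the itineraries contain long repetitions, which we exploit in the spirit of Gordon's argument for Schr\"odinger operators \cite{Go}.

We use the inequality of Brudnyi and Ganzburg \cite{BG}. If $\Pi$ is a polynomial of degree at most $D$ and $B\subset\R^3$ is a cube with $\sup_B|\Pi|\ge1$, then for $0<\eta<1$
\begin{equation}\label{eq:remez}
\operatorname{vol}\bigl(B\cap\{|\Pi|\le\eta\}\bigr)\le12\,\eta^{1/D}\operatorname{vol}B .
\end{equation}

\begin{lemma}\label{lem:null}
For fixed $b$, the parameters in $\Omega$ that have rotation number in $W$ and a connection form a null set.
\end{lemma}

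\begin{pf}
We construct polynomials in $(a,M,\eps)$ that are extremely small at these parameters. Fix a word $u$ of length $k\ge1$. The condition that $f_u(-1,y)$ lies on the border reads $Q_uy=R_u$, where $Q_u=(A_u)_{12}$ and $R_u$ are polynomials of degree at most $k$. Put $z_u=(-1,R_u/Q_u)$. For a word $w$ of length $q\ge2k$ define
\[
P_w(z)=(f_w(z)-z)\wedge(f_w^2(z)-f_w(z)),\qquad \Pi_{u,w}=Q_u^2\,P_w(z_u).
\]
Then $\Pi_{u,w}$ is a polynomial of degree at most $2k+3q\le4q$, and
\begin{equation}\label{eq:Pw}
P_w\circ f_w=(\det A_w)\,P_w .
\end{equation}

\emph{Lower bound.} Take $M=0$, and choose $a,\eps$ so that $A_R$ has eigenvalues $2e^{\pm i\phi}$, $0<\phi<\pi$. These parameters form a bounded set. Write $A_R=2(\cos\phi+\mathcal J\sin\phi)$, where $\mathcal J^2=-1$. Then
\[
Q_u=-2^{k-1}\frac{\sin k\phi}{\sin\phi},\qquad
\Pi_{u,w}=Q_u^2\,|2^qe^{iq\phi}-1|^2\,2^q\sin(q\phi)\,(z_u\wedge\mathcal Jz_u).
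\]
In particular $Q_u\not\equiv0$, and we discard its zero set. The quadratic form $z\wedge\mathcal Jz$ is definite, and $|z_u|\ge1$. Fix a closed interval in $(0,\pi)$ on which $\sin k\phi\ne0$. For large $q$ it contains a point with $|\sin q\phi|=1$. Hence $\sup_B|\Pi_{u,w}|\ge1$ for every sufficiently large cube $B$ centered at zero, all large $q$ and all $w$.

\emph{Upper bound.} Let $\lambda$ be as in the statement. For some $k\ge1$, one crossing point is mapped to the other by $f^k$. If $u$ is its itinerary, that point is $z_u$. Let $q=q_i>k$ and $m=\lfloor q_{i+1}/q_i\rfloor\ge2$, and let $\|\cdot\|$ denote the distance to $\Z$.

For $j\ge1$, the points $f^{-j}(z_u)$ and $f^{-j-q}(z_u)$ can lie on different sides of the border only if $\|j\alpha\|$ or $\|(j+k)\alpha\|$ is smaller than $\|q\alpha\|$. This requires $j+k\ge q_{i+1}$, which fails for $j\le(m-1)q$. Hence the itinerary of $z=f^{-mq}(z_u)$ begins with $m$ copies of a word $w$ of length $q$. The points $z$, $f_w(z)$ and $f_w^2(z)$ lie on $\Gamma$. By (\ref{eq:Pw}) and (\ref{eq:neg}), for large $q$,
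\[
|\Pi_{u,w}(\lambda)|\le C(\det A_w)^m\le e^{-cqm},
\]
with constants depending on $\lambda$. Since $\alpha\in W$, the right side is at most $q^{-20q}$ for infinitely many $q$.

\emph{Counting.} The word $w$ is determined by $p$ modulo $q$ and by a cyclic interval of residues modulo $q$. So it belongs to a list of at most $2q^3$ words, independent of $\lambda$. By (\ref{eq:remez}), the parameters in $B$ at which $|\Pi_{u,w}|\le q^{-20q}$ for some word of this list have volume at most $Cq^3q^{-5}$. This is summable in $q$. The Borel--Cantelli lemma, applied to countably many $u$ and $B$, completes the proof.
\end{pf}

\subsection{Proof of Theorem \ref{th:lock}}

Fix $b$, and let $E$ be the Borel set of parameters in $\Omega$ with irrational rotation number. By Lemma~\ref{lem:mono}, each point of $E$ has a neighborhood filled by parallel segments (\ref{eq:line}) along which $\rho$ is continuous and nondecreasing. On each segment, $\rho$ has a finite derivative almost everywhere. At such points of $E$ we have $\rho'>0$ by Lemma~\ref{lem:circle}, and there is a connection by Lemma~\ref{lem:conn}.

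For every Borel set $Z$, the integral of $\rho'$ over $\rho^{-1}(Z)$ is at most the measure of $Z$. So $\rho\in W$ at almost every point where $\rho'>0$. Thus, on each segment, almost every point of $E$ belongs to the null set of Lemma~\ref{lem:null}. By Fubini's theorem, $E$ is null.

It remains to count the periodic orbits. Discard the parameters for which some $A_w$ has the eigenvalue $1$, or the fixed point of some $f_w$ lies on the border. These are countably many algebraic conditions. None holds identically, as one sees by taking $M=0$ with $O$ an unstable focus. Let the rotation number be $p/q$ in lowest terms. Each word of length $q$ now corresponds to at most one periodic point, and $f^q$ is affine near that point.

At a periodic point of $\Gamma$, each one-sided tangent is an eigenvector with a positive eigenvalue different from $1$. By (\ref{eq:kappa}), the complementary eigenvalue lies in $(0,1)$. It follows that the two one-sided tangents are both contracted or both expanded. So the point is either a stable node or a saddle that repels along $\Gamma$. The two types alternate on $\Gamma$, and hence both occur.

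Let $I$ be a closed arc between neighboring points of one periodic orbit. As before, it splits into at most three arcs of constant itinerary, and each contains at most one periodic point. The outer arcs contain the ends of $I$. So $I$ has at most one interior periodic point, and there are exactly two periodic orbits.

Finally, the $\omega$-limit set of a point attracted to $\Gamma$ is an internally chain transitive subset of $\Gamma$, hence one of the two orbits. The stable set of the saddle is a countable union of segments and has zero area. \hfill$\Box$

\section{\label{sec:concl}Conclusion}

Throughout the convex regime, the curve born in the border collision is attracting and is mode-locked for almost all parameters. In the region $0<m_1<2\sqrt\eps\le m_0<1$ this establishes the subthreshold curve described in \cite{CNV}, for $J$ slightly above $J_{min}$, and determines the typical motion on it. The table lists the parts of the regime that we have identified. Theorem~\ref{th:lock} applies to all of them.

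\begin{center}
\begin{tabular}{|c|c|}
\hline
{\bf Parameters of the map (\ref{eq:f})} & {\bf Points proved to be attracted to $\Gamma$}\\
\hline
Neuron, $0<m_1<2\sqrt\eps\le m_0<1$ & the plane without $O$\\
\hline
Neuron, two foci, $m_1<m_0$, small step $h$ & the plane without $O$\\
\hline
Just beyond a nonresonant center, $0<\delta_L<1$ & a neighborhood of $K$ without $O$\\
\hline
\end{tabular}
\end{center}

Quasiperiodic parameters do exist. In case (ii) the rotation number is continuous in $h$, is nonzero, and tends to zero with $h$, so it takes irrational values. The proof gives no bound on the periods, and a locked orbit of long period may look quasiperiodic in a simulation. Invariant curves outside the convex regime are not covered. For them the sign condition (\ref{eq:sign}) would need a substitute.

\appendix
\section*{Appendix. The width of the resonance tongues}

We prove Lemma~\ref{lem:circle}. The function $\rho$ is continuous and nondecreasing. It takes the value $\alpha$ only at $t_0$, because an irrational rotation number changes under a strict increase or decrease of the lift \cite[Sec.~11.1]{KH}. So, for large $q$, the set $\rho^{-1}(p/q)$ is a compact interval $[s,s']$ close to $t_0$. Reflecting $t$ and $\varphi$ if necessary, assume that $p/q>\alpha$. Then $t_0<s$ and
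\[
g_s^q\le\mathrm{id}+p\le g_{s'}^q .
\]

\emph{Cells.} A periodic orbit of $g_s$ cuts the circle into $q$ cells $I_j=g_s^j(I_0)$. For adjacent cells $I,I'$, the first $q$ iterates of $I\cup I'$ cover the circle twice. So the ratios $|g_s^jI|/|g_s^jI'|$, $0\le j<q$, lie within a factor $e^{2V}$ of $|I|/|I'|$. Their product is $1$. Hence adjacent cells have comparable lengths. Put
\[
\Lambda=\sum_{j=0}^{q-1}|I_j|^{-1}\ge q^2 .
\]
Let $\hat I_j$ be the union of $I_j$ and its $n+1$ neighbors on each side. These intervals have bounded overlap for $0\le j<nq$, so the oscillations of $\log g_s'$ on them have a bounded sum.

\emph{Distance to the tongue.} Let $G_t=g_t^n$. Let $\Psi$ be an increasing homeomorphism of $\R$ that maps the lifted cells affinely onto unit intervals. The map $\Psi G_{t_0}^q\Psi^{-1}$ commutes with translation by $q$ and has translation number $nq^2\alpha$. Hence there is $\varphi$ with
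\[
\Psi(G_{t_0}^q\varphi)-\Psi(\varphi)=nq^2\alpha .
\]
Number the cells so that $\varphi\in I_0$, and let $U_j=[G_{t_0}^j\varphi,\,G_s^j\varphi]$. Since $G_s^q\le\mathrm{id}+np$,
\[
|\Psi(U_q)|\le nq(p-q\alpha)\le n .
\]
We have $G_s(U_j)\subset U_{j+1}$ and $|U_{j+1}|\ge|G_s(U_j)|+(s-t_0)$. In particular, each $U_j$ with $j\le q$ contains at most $n+1$ points of the periodic orbit, so $U_j\subset\hat I_{nj}$. The ratios $r_j=|U_j|/|I_{nj}|$ therefore satisfy
\[
r_{j+1}\ge e^{-v_j}r_j+\frac{s-t_0}{|I_{n(j+1)}|},\qquad v_j\ge0,\qquad \sum_{j<q}v_j\le C .
\]
The bi-Lipschitz bound gives $|I_{j+1}|\asymp|I_j|$, so $\sum_{j=1}^q|I_{nj}|^{-1}\asymp\Lambda$. Also $r_q\le C|\Psi(U_q)|$, because adjacent cells are comparable. We conclude that
\[
(s-t_0)\,\Lambda\le Cq^2(p/q-\alpha).
\]
The quotient $(p/q-\alpha)/(s-t_0)$ tends to $\rho'(t_0)$. As $\Lambda\ge q^2$, the last inequality gives $\rho'(t_0)>0$ and $s-t_0=O(p/q-\alpha)$. As $\rho'(t_0)$ is finite, it also gives $\Lambda\le Cq^2$.

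\emph{Width of the tongue.} Both $s-t_0$ and $s'-t_0$ equal $(1+o(1))(p/q-\alpha)/\rho'(t_0)$. Therefore
\[
(s'-s)\,\Lambda=o(q|q\alpha-p|)=o(1).
\]
For any $\varphi\in I_0$ put $d_j=|g_{s'}^j\varphi-g_s^j\varphi|/|I_j|$. While $d_j$ is below a small constant, both points lie in $\hat I_j$, and
\[
d_{j+1}\le e^{v_j'}d_j+\frac{C(s'-s)}{|I_{j+1}|},\qquad v'_j\ge0,\qquad \sum_{j<q}v_j'\le C .
\]
By induction, for large $q$ we have $d_j\le C(s'-s)\Lambda$ for all $j\le q$. Finally,
\[
0\le\varphi+p-g_s^q(\varphi)\le g_{s'}^q(\varphi)-g_s^q(\varphi)=o(q|q\alpha-p|)\,|I_0| ,
\]
which proves the lemma. \hfill$\Box$

\end{document}
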